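# Whole-Sequence and Linear Convergence of the Dual Randomized Coordinate Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the randomized coordinate method of Beck and Teboulle, which maximizes a difference of convex functions through the Toland dual. Its known guarantee is that accumulation points are almost surely dual-stationary. We prove that for almost every instance the entire sequence converges at a linear rate, with no smoothness, semialgebraicity or error bound assumption. A small random offset reduces the expected iteration count to an explicit multiple of $\log(1/\varepsilon)$. For semialgebraic problems, a rank condition gives convergence on every instance, and an example shows that convergence can fail without it. The results are applied to three Principal Component Analysis (PCA) models.

## 1 Introduction

We study the nonconvex problem

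$$\max_{x\in\mathbb R^d}\{f(Ax)-g(x)\},\tag{1.1}$$

where $A\in\mathbb R^{n\times d}$, $f$ is strongly convex, and $g$ is convex with compact domain. The motivating instances are PCA and its sparse and robust variants. Classical PCA is the case where $f=\frac12\|\cdot\|^2$ and $g$ is the indicator of the unit ball.

Beck and Teboulle [3] apply exact randomized coordinate descent (RCD) to the Toland dual of (1.1), so that an iteration reads one row of $A$. Their main result [3, Theorem 5.2], which builds on [2], states that almost surely every accumulation point of the primal sequence is dual-stationary. When $g$ is the indicator of the ball, they also show that $O(\varepsilon^{-2})$ iterations suffice to bring the expected norm of the dual gradient below $\varepsilon$ [3, Theorem 5.3]. Neither result says that the iterates converge. Our aims, for the unmodified method, are

(A) to prove linear convergence of the entire sequence for general convex data;

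(B) to find a class of problems, containing the PCA models, in which every instance converges.

Aim (A) cannot be met on all instances. In Example 3.1 the data are semialgebraic, every coordinate subproblem has a unique solution, and the iterates almost surely fail to converge. We show that such instances form a null set. If $f$ is minimized at the origin, the primal and dual sequences converge linearly for *almost every matrix* $A$ (Theorem 4.1). For arbitrary $f$ and $A$, a similar statement holds for almost every translate of $f$ (Theorem 4.2). For a random translate, the expected number of iterates that are not $\varepsilon$-stationary is $O(\log(1/\varepsilon))$ (Theorem 4.3). The constant is explicit, but it is exponential in $n$, or in the rank of $A$ when $f$ is smooth.

As for (B), we show that semialgebraic data always give a count of $O(\varepsilon^{-\alpha})$ with $\alpha<1$. If moreover $f$ is separable and each row of $A$ is a combination of the others, then the sequence $\{Ax^k\}$ has finite expected length (Theorem 5.1). Centered data always satisfy this condition on the rows. In all our results the limit is dual-stationary; we do not claim that it is a maximizer.

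The usual route to whole-sequence convergence is the Kurdyka–Łojasiewicz inequality [1]. It has been used for essentially cyclic block methods [10], stochastic schemes [9] and randomized block proximal linearization [12]. Such arguments need the step length to be controlled by the gradient or by the progress made. An exact coordinate step, however, can travel far for an arbitrarily small gain. The closest result for difference of convex problems is due to Yuan [15], who adds a proximal term and obtains a linear rate by assuming a Luo–Tseng error bound. Here there is no proximal term, and the error bound is proved.

Our genericity arguments use Minty's parametrization [11] in the spirit of Drusvyatskiy and Lewis [7]; see [6] for the semialgebraic theory. Covering near-critical values by short intervals goes back to Yomdin [14]. Smoothed analysis is due to Spielman and Teng [13]. It was recently developed for continuous optimization by Cortild and Cartis [5], whose results include an improved dependence on $\varepsilon$ for convex problems.

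**Paper Layout.** Section 2 collects facts on critical values. Section 3 presents the method, three basic estimates and the counterexample. Section 4 treats aim (A) and Section 5 treats aim (B). Section 6 specializes the results to the three PCA models.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|A\|_2$ for the spectral norm, $e_i$ for the coordinate vectors and $[n]=\{1,\dots,n\}$. The conjugate of $h$ is $h^*$, and the indicator of a set $C$ is $\delta_C$. A sequence converges *linearly* to $\bar\xi$ if $\limsup_k\|\xi^k-\bar\xi\|^{1/k}<1$. "Almost every" refers to Lebesgue measure, and "almost surely" to the random indices.

## 2 Prelude on Critical Values

### 2.1 Lipschitz Families

We use three classical facts [8].

- **(F1)** A Lipschitz map on a subset of $\mathbb R^N$ has a Lipschitz extension to $\mathbb R^N$.
- **(F2)** A Lipschitz map $\Phi:\mathbb R^N\to\mathbb R^N$ sends null sets to null sets. For almost every $a$, it has a nonsingular derivative at every point of $\Phi^{-1}(a)$. This follows from Rademacher's theorem and the area formula.
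- **(F3)** Almost every point $a$ of a measurable set $B$ is a density point. At such a point, every unit vector is a limit of vectors $(a'-a)/\|a'-a\|$ with $B\ni a'\to a$.

Minty's parametrization enters through the elementary implication

$$\langle u,v\rangle\ge0\quad\Longrightarrow\quad\|u\|^2+\|v\|^2\le\|u+v\|^2.\tag{2.1}$$

We call a set *$N$-rectifiable* if it is a Lipschitz image of a compact subset of $\mathbb R^N$. A finite union of such sets is again $N$-rectifiable.

**Lemma 2.1 (generic fibers).** *Let $\mathcal M\subseteq\mathbb R^N\times\mathbb R^l$ be $N$-rectifiable, and put $\mathcal M(a)=\{\xi:(a,\xi)\in\mathcal M\}$. Let $v:\mathcal M\to\mathbb R$ and $\gamma:\mathcal M\to\mathbb R^N$ be continuous, and suppose that for some $C$,*

$$|v(\omega')-v(\omega)-\langle\gamma(\omega),a'-a\rangle|\le C\|\omega'-\omega\|^2\tag{2.2}$$

*for all $\omega=(a,\xi)$ and $\omega'=(a',\xi')$ in $\mathcal M$. Then for almost every $a$ with $\mathcal M(a)\neq\emptyset$:*

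*(a) $\mathcal M(a)$ is finite, and there is $c$ such that $\operatorname{dist}(\xi',\mathcal M(a))\le c\|a'-a\|$ for all $(a',\xi')\in\mathcal M$;*

*(b) if $\xi,\xi'\in\mathcal M(a)$ and $v(a,\xi)=v(a,\xi')$, then $\gamma(a,\xi)=\gamma(a,\xi')$.*

*Proof.* Write $\mathcal M=\{(\Phi(w),\Xi(w)):w\in K\}$, where $K$ is compact and $\Phi,\Xi$ are Lipschitz on $\mathbb R^N$. Take $a$ as in (F2). Every point of $Z=K\cap\Phi^{-1}(a)$ then lies in one of the compact sets

$$K_j=\{w\in K:\ \|\Phi(w+u)-\Phi(w)\|\ge\|u\|/j\ \text{ whenever }\|u\|\le1/j\}.$$

(a) The compact set $Z$ is discrete, hence finite. The inequality $\operatorname{dist}(w,Z)\le c'\|\Phi(w)-a\|$ holds near $Z$. By compactness it holds on all of $K$ after increasing $c'$. Since $\Xi$ is Lipschitz, (a) follows.

(b) Write each $K_j$ as a finite union of compact pieces of diameter at most $1/j$. On each piece $W$ the map $\Phi$ has a Lipschitz inverse. Thus $W$ determines a Lipschitz map $\omega_W:\Phi(W)\to\mathcal M$ whose first component is the identity. For two pieces $W,W'$, consider the compact set

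$$B=\{a\in\Phi(W)\cap\Phi(W'):v(\omega_W(a))=v(\omega_{W'}(a))\}.$$

Subtracting two instances of (2.2) gives, for $a,a'\in B$,

$$\langle\gamma(\omega_W(a))-\gamma(\omega_{W'}(a)),a'-a\rangle=O(\|a'-a\|^2).$$

By (F3), $\gamma(\omega_W(a))=\gamma(\omega_{W'}(a))$ for almost every $a\in B$. There are countably many pairs of pieces, so (b) follows. □

### 2.2 The Łojasiewicz Inequality

**Lemma 2.2.** *Let $q:\mathbb R^n\to\mathbb R$ be continuous and semialgebraic, and let $Y$ be compact. There are a finite set $V\subset\mathbb R$, $c>0$ and $\theta\in[\frac12,1)$ such that*

$$\operatorname{dist}(q(y),V)^\theta\le c\|s\|$$

*for every $y\in Y$ and every limiting subgradient $s$ of $q$ at $y$.*

*Proof.* Each point $\bar y$ has a neighborhood on which $|q(y)-q(\bar y)|^\theta\le c\|s\|$ for some $c$ and some $\theta\in(0,1)$. This is [4, Theorem 3.1] when $0$ is a limiting subgradient at $\bar y$. Otherwise the subgradients are locally bounded away from zero. Cover $Y$ by finitely many such neighborhoods, and let $V$ consist of the corresponding values $q(\bar y)$. Since $q$ is bounded on $Y$, the exponents can be raised to a common $\theta\in[\frac12,1)$. □

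## 3 Problem Formulation and the Dual RCD Method

### 3.1 Definitions

The Toland dual of (1.1) is

$$\text{(D)}\qquad\max_{y\in\mathbb R^n}\{q(y)\equiv g^*(A^Ty)-f^*(y)\}.$$

We work under the following hypotheses, all of which are assumed in [3, Theorem 5.2].

**Assumption 1.**

*(i) $f:\mathbb R^n\to(-\infty,\infty]$ is proper, closed and $\frac1L$-strongly convex.*

*(ii) $g:\mathbb R^d\to(-\infty,\infty]$ is proper, closed and convex, with compact domain.*

*(iii) The superlevel sets of $q$ are bounded.*

By (i) and (ii), $\nabla f^*$ is $L$-Lipschitz and $g^*$ is Lipschitz. If $f$ is real-valued, then $f^*$ is supercoercive and (iii) is automatic. The limiting subdifferential of $q$ is $\partial q(y)=A\partial g^*(A^Ty)-\nabla f^*(y)$, and

$$q(y')\ge q(y)+\langle s,y'-y\rangle-\tfrac L2\|y'-y\|^2\qquad\text{for all }s\in\partial q(y).\tag{3.1}$$

Our optimality measure is the norm of the *largest* subgradient,

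$$R(y)=\max\{\|s\|:s\in\partial q(y)\}.$$

In the terminology of [3], $y$ is *critical* if $0\in\partial q(y)$, and *stationary* if $R(y)=0$. A point $x$ is *dual-stationary* if $x\in\partial g^*(A^Ty)$ for some stationary $y$.

> **The Dual RCD Method [3]**
>
> **Input.** $y^0\in\mathbb R^n$, $r\in(0,\infty]$ and positive probabilities $p_1,\dots,p_n$.
>
> **General Step.** For $k=0,1,\dots$
>
> (a) draw $i_k\in[n]$ with these probabilities, independently of the past;
>
> (b) choose $t_k\in\operatorname{argmax}_{|t|\le r}q(y^k+te_{i_k})$ and set $y^{k+1}=y^k+t_ke_{i_k}$.
>
> **Primal sequence.** $x^k\in\partial g^*(A^Ty^k)$.

Nonunique choices may be resolved by any rule that depends on the indices already drawn.

**Remark 3.1.** We read $r$ as a bound on the step. In [3] it is printed as a bound on the new value of the coordinate. Such a bound is inactive when it is large, and it can exclude all stationary points when it is small. The two readings agree for $r=\infty$.

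We write $p=\min_ip_i$, $q_k=q(y^k)$ and $R_k=R(y^k)$. Expectation given $i_0,\dots,i_{k-1}$ is denoted by $\mathbb E_k$. All iterates lie in the compact set $Y=\{y:q(y)\ge q_0\}$. If $r<\infty$, we increase $L$ so that $R\le Lr$ on $Y$. The step $t=s_i/L$ in (3.1) then gives

$$\max_{|t|\le r}q(y+te_i)-q(y)\ge\frac{s_i^2}{2L}\qquad(y\in Y,\ s\in\partial q(y)).\tag{3.2}$$

Let $G(y)$ be the maximum over $i$ of the left-hand side. As a supremum of continuous functions, $G$ is lower semicontinuous. By (3.2),

$$R(y)^2\le2nL\,G(y)\qquad(y\in Y).\tag{3.3}$$

### 3.2 Basic Estimates

Part (a) of the next lemma is essentially the known result of [2, 3]. Part (b) reduces counting iterations to covering values of $q$.

**Lemma 3.1.** *Suppose that Assumption 1 holds.*

*(a) Almost surely, $R_k\to0$ and all accumulation points of $\{y^k\}$ are stationary.*

*(b) For every $\varepsilon>0$ and every interval $I$ of length $\ell$,*

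$$\mathbb E\,\#\{k:q_k\in I,\ \varepsilon/2<R_k\le\varepsilon\}\le\frac4p\Big(1+\frac{2L\ell}{\varepsilon^2}\Big).$$

*Proof.* (a) We have $\mathbb E_k(q_{k+1}-q_k)\ge pG(y^k)$, and $q$ is bounded above. Hence $\sum_kG(y^k)<\infty$ almost surely. Now use (3.3) and the lower semicontinuity of $G$.

(b) Choose $s^k\in\partial q(y^k)$ of norm $R_k$ before drawing $i_k$, and put $\delta_k=(s^k_{i_k})^2/(2L)$. Then

$$\delta_k\le q_{k+1}-q_k,\qquad\delta_k\le\frac{R_k^2}{2L},\qquad\mathbb E_k\delta_k\ge\frac{pR_k^2}{2L}.\tag{3.4}$$

Consider the counted indices $k\le N$. Apart from the last one, their terms $\delta_k$ sum to at most $\ell$, because $\{q_k\}$ is nondecreasing. The last term is at most $\varepsilon^2/(2L)$. Whether $k$ is counted is known before $i_k$ is drawn, and a counted index has $\mathbb E_k\delta_k\ge p\varepsilon^2/(8L)$. Taking expectations and letting $N\to\infty$ proves the bound. □

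**Lemma 3.2.** *Suppose that Assumption 1 holds and that $\operatorname{dist}(q(y),V)\le cR(y)^2$ on $Y$, where $V$ is finite and $c>0$. Then almost surely*

$$\limsup_kR_k^{1/k}\le e^{-p/(4Lc)}.$$

*Proof.* By Lemma 3.1(a), $q_k$ increases almost surely to some $\bar q\in V$. Hence $\Delta_k\equiv\bar q-q_k\le cR_k^2$ for large $k$. Put $\zeta_k=2L\delta_k/R_k^2$, with $\zeta_k=1$ if $R_k=0$. By (3.4), $\zeta_k\in[0,1]$ and $\mathbb E_k\zeta_k\ge p$. For large $k$,

$$\Delta_{k+1}\le\Delta_k-\frac{\zeta_kR_k^2}{2L}\le\Delta_ke^{-\zeta_k/(2Lc)}.$$

The strong law for bounded martingale differences gives $\liminf_k\frac1k\sum_{j<k}\zeta_j\ge p$. Therefore $\limsup_k\Delta_k^{1/k}\le e^{-p/(2Lc)}$.

To pass from $\Delta_k$ to $R_k$, fix $v\in V$. The event $q_k\le v<q_{k+1}$ occurs for at most one $k$. Its conditional probability is at least $p$ whenever $q_k\le v<q_k+G(y^k)$. The latter condition therefore holds at most $1/p$ times in expectation. Since $V$ is finite, almost surely $G(y^k)\le\Delta_k$ for large $k$. Inequality (3.3) completes the proof. □

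**Lemma 3.3.** *Suppose that Assumption 1 holds. Let $S$ be a finite set of critical points such that*

*(i) $\operatorname{dist}(y,S)\le cR(y)$ on $Y$ for some $c$;*

*(ii) no two points of $S$ with the same value of $q$ differ in exactly one coordinate.*

*Then almost surely there is a stationary point $\bar y$ such that $y^k\to\bar y$, $Ax^k\to\nabla f^*(\bar y)$ and $R_k\to0$, all linearly.*

*Proof.* For $\bar y\in S$, applying (3.1) in both directions gives

$$|q(y)-q(\bar y)|\le R(y)\|y-\bar y\|+\tfrac L2\|y-\bar y\|^2.$$

By (i), Lemma 3.2 applies with $V=q(S)$. Thus $R_k$ and $\|y^k-\bar y^k\|$ tend to zero linearly, where $\bar y^k$ is a point of $S$ nearest to $y^k$.

Suppose that $\bar y^k\ne\bar y^{k+1}$ infinitely often. Then one such triple $(\bar y^k,\bar y^{k+1},i_k)$ recurs infinitely often. Passing to the limit shows that its two points differ in one coordinate only, and that both have value $\lim_kq_k$. This contradicts (ii). Hence $\bar y^k$ is eventually a constant $\bar y$, which is stationary by Lemma 3.1(a). Finally, $\|Ax^k-\nabla f^*(y^k)\|\le R_k$. □

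**Remark 3.2.** If $A$ has rank $d$ and $\{Ax^k\}$ converges, then $\{x^k\}$ converges at the same rate. By Lemma 3.1(a) and the closed graph of $\partial g^*$, its limit is almost surely dual-stationary. For other $A$, the choice of $x^k$ may be free along $\ker A$, so results for arbitrary $A$ are stated for $\{Ax^k\}$.

The next example shows that Assumption 1 does not imply convergence.

**Example 3.1.** On $\mathbb R^3$ let $F=\min\{Q_+,Q_-\}$, where

$$Q_+(y)=(y_1-1)^2+2y_2^2-2y_2y_3+3y_3^2,\qquad Q_-(y)=(y_1+1)^2+3y_2^2-2y_2y_3+2y_3^2.$$

Both Hessians have eigenvalues $2$ and $5\pm\sqrt5$, so $h=4\|\cdot\|^2-F$ is strongly convex. Let $B$ be a closed ball containing $\partial h(y)$ whenever $F(y)\le1$. Take

$$A=I,\qquad f=\tfrac1{16}\|\cdot\|^2,\qquad g=h^*+\delta_B.$$

These data are semialgebraic and satisfy Assumption 1. We have $g^*\le h$, with equality on $\{F\le1\}$. Thus $q\le-F$, with equality on that set. With $r=\infty$ and $y^0=(1,\frac14,\frac12)$, where $F=\frac58$, the method therefore performs exact coordinate minimization of $F$.

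We claim that every iterate satisfies $y_1=\pm1$, $y_2,y_3>0$ and $y_2\ne y_3$. At such a point, the quadratic whose sign is opposite to that of $y_1$ is at least $4$ for all $y_2,y_3$. The updates are consequently unique and preserve the claim:

- coordinate 2 sets $y_2$ to $y_3/2$ or $y_3/3$, according to the sign of $y_1$;
- coordinate 3 sets $y_3$ to $y_2/3$ or $y_2/2$, according to the sign of $y_1$;
- coordinate 1 sets $y_1=1$ if $y_2>y_3$, and $y_1=-1$ if $y_2<y_3$.

The consecutive indices $(2,1)$ produce $y_1=-1$, and $(3,1)$ produce $y_1=1$. Almost surely both patterns occur infinitely often. Since $x^k=\nabla h(y^k)$ has first entry $8y_1^k$, neither $\{y^k\}$ nor $\{x^k\}$ converges.

## 4 Linear Convergence for Almost Every Instance

### 4.1 Almost Every Data Matrix

We now fix $f$ and $g$ satisfying Assumption 1(i)–(ii) and let $A$ vary. We add a normalization of $f$, also used in [3, Section 5.3], which holds in all three PCA models.

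**Assumption 2.** *$f$ is minimized at the origin, and $n\ge2$.*

Then $\nabla f^*(0)=0$, so $f^*\ge f^*(0)$. Put $\psi(y)=\langle y,\nabla f^*(y)\rangle$. This function is locally Lipschitz, and the monotonicity of $\nabla f^*$ gives

$$\psi(ty)\ge t\psi(y)\quad(t\ge1),\qquad\psi(ty)\le t\psi(y)\quad(0<t\le1).\tag{4.1}$$

We collect the critical pairs of all matrices in one set:

$$\mathcal M=\{(A,x,y):Ax=\nabla f^*(y),\ A^Ty\in\partial g(x),\ \psi(y)>0\}.$$

On $\mathcal M$ we have $\langle x,A^Ty\rangle=\psi(y)$, so $x$ and $y$ are nonzero. Let $\mathcal M_j$ be the compact subset on which $\|A\|\le j$, $\|y\|\le j$ and $\psi(y)\ge1/j$. The first lemma shows that these sets have no more dimensions than the space of matrices.

**Lemma 4.1.** *Each $\mathcal M_j$ is $nd$-rectifiable. Moreover, for almost every $A$, there is no $(A,x,y)\in\mathcal M$ in which $y$ is a multiple of a coordinate vector.*

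*Proof.* Fix $(A_0,x_0,y_0)\in\mathcal M_j$. Let the columns of $U$ and $W$ be orthonormal bases of $y_0^\perp$ and $x_0^\perp$, respectively. On a small compact neighborhood of this point in $\mathcal M_j$, define

$$\Theta(A,x,y)=\Big(x+A^Ty,\ \frac{U^Ty}{\langle y,y_0\rangle},\ U^TAW\Big).$$

The target space has dimension $d+(n-1)+(n-1)(d-1)=nd$. We show that $\Theta$ has a Lipschitz inverse. Take two triples $(A,x,y)$ and $(A',x',y')$ whose images are at distance $\delta$. Put $z=A^Ty$ and $z'=A'^Ty'$.

By the monotonicity of $\partial g$ and (2.1), $\|x-x'\|\le\delta$ and $\|z-z'\|\le\delta$. Hence

$$\psi(y)-\psi(y')=\langle x,z\rangle-\langle x',z'\rangle=O(\delta).$$

Let $t=\langle y',y_0\rangle/\langle y,y_0\rangle$, which is close to $1$. The vector $y'-ty$ is orthogonal to $y_0$, so the second component of $\Theta$ shows that it is $O(\delta)$. By (4.1),

$$|t-1|/j\le|\psi(ty)-\psi(y)|\le|\psi(ty)-\psi(y')|+|\psi(y')-\psi(y)|=O(\delta).$$

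Thus $y-y'=O(\delta)$. Finally, $E=A-A'$ satisfies $U^TEW=O(\delta)$ and

$$Ex=\nabla f^*(y)-\nabla f^*(y')-A'(x-x')=O(\delta),\qquad E^Ty=z-z'-A'^T(y-y')=O(\delta).$$

The linear map $E\mapsto(Ex,E^Ty,U^TEW)$ is injective when $(x,y)=(x_0,y_0)$. It is therefore bounded below uniformly for nearby $(x,y)$, and so $E=O(\delta)$. Finitely many such neighborhoods cover $\mathcal M_j$, which proves the first claim.

On the triples with $y\in\mathbb Re_i$, the second component of $\Theta$ is constant. Since $n\ge2$, their image under $\Theta$ is a null set. By (F1) and (F2), the corresponding matrices also form a null set. A countable union proves the second claim. □

The second lemma shows that an approximately critical pair is close to an exactly critical pair of a nearby matrix.

**Lemma 4.2.** *Let $(A,\bar x,\bar y)\in\mathcal M$. There is $C$ with the following property. For every $(x,y)$ sufficiently close to $(\bar x,\bar y)$ with $A^Ty\in\partial g(x)$, there is $(A',x,y')\in\mathcal M$ such that*

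$$\|A'-A\|+\|y'-y\|\le C\|Ax-\nabla f^*(y)\|.$$

*Proof.* Put $z=A^Ty$ and $s=Ax-\nabla f^*(y)$. Near $(\bar x,\bar y)$,

$$\tau\equiv\frac{\langle x,z\rangle}{\psi(y)}=1+\frac{\langle y,s\rangle}{\psi(y)}>0.$$

By (4.1) and the intermediate value theorem, $\psi(ty)=\langle x,z\rangle$ for some $t$ between $1$ and $\tau$. Set

$$y'=ty,\qquad\alpha=\nabla f^*(y')-Ax,\qquad\beta=z-A^Ty'.$$

The vectors $y'-y$, $\alpha$ and $\beta$ are $O(\|s\|)$. The choice of $t$ gives $\langle y',\alpha\rangle=\langle x,\beta\rangle$. Consequently,

$$E=\frac{\alpha x^T}{\|x\|^2}+\frac{y'\beta^T}{\|y'\|^2}-\frac{\langle x,\beta\rangle\,y'x^T}{\|x\|^2\|y'\|^2}$$

satisfies $Ex=\alpha$, $E^Ty'=\beta$ and $E=O(\|s\|)$. For $A'=A+E$ we obtain $A'x=\nabla f^*(y')$ and $A'^Ty'=z\in\partial g(x)$. Also $\psi(y')=\langle x,z\rangle>0$. □

We can now prove the main result. It covers the initialization $y^0=0$ used in [3], unless that point is already stationary.

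**Theorem 4.1 (linear convergence for almost every matrix).** *Let $f$ and $g$ satisfy Assumptions 1(i)–(ii) and 2. There is a null set $\mathcal N\subset\mathbb R^{n\times d}$, depending only on $f$ and $g$, with the following property.*

*Let $A\notin\mathcal N$ satisfy Assumption 1(iii). Suppose that $q(y^0)>q(0)$, or that $y^0=0$ and $0$ is not stationary. Then almost surely $(x^k,y^k)$ converges linearly to a pair $(\bar x,\bar y)$, where $\bar y$ is stationary and $\bar x$ is dual-stationary.*

*Proof.* **The exceptional set.** For $\omega=(A,x,y)\in\mathcal M_j$ define

$$v(\omega)=g^*(A^Ty)-f^*(y)=\langle Ax,y\rangle-g(x)-f^*(y).$$

Let $\omega'=(A',x',y')\in\mathcal M_j$. The subgradient inequalities give

$$0\le g(x')-g(x)-\langle A^Ty,x'-x\rangle\le\langle A'^Ty'-A^Ty,x'-x\rangle=O(\|\omega'-\omega\|^2).$$

Also $f^*(y')-f^*(y)=\langle Ax,y'-y\rangle+O(\|\omega'-\omega\|^2)$. Expanding $\langle A'x',y'\rangle$ now shows that (2.2) holds with $\gamma(\omega)=yx^T$.

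Let $\mathcal N$ be the union of the exceptional sets of Lemma 2.1, over all $\mathcal M_j$, and that of Lemma 4.1. If $g$ has a nonzero minimizer, fix one, $\hat x$, and add to $\mathcal N$ the matrices for which $A\hat x$ has a zero entry.

Suppose that $y^0=0$ is not stationary. Since $\partial q(0)=A(\operatorname{argmin}g)$, the point $\hat x$ exists. By (3.2), $q_1>q(0)$ for every $i_0$. After conditioning on $i_0$, we may therefore assume that $q(y^0)>q(0)$.

**The error bound.** Consider the compact sets

$$\Gamma=\{(x,y):y\in Y,\ x\in\partial g^*(A^Ty)\},\qquad\Lambda=\{(x,y)\in\Gamma:Ax=\nabla f^*(y)\}.$$

The set $\Lambda$ is nonempty because $q$ has a maximizer. On $\Lambda$, the convexity of $g^*$ and the inequality $f^*\ge f^*(0)$ give

$$\psi(y)=\langle x,A^Ty\rangle\ge g^*(A^Ty)-g^*(0)\ge q(y)-q(0)\ge q(y^0)-q(0)>0.$$

Choose $j$ so that the three inequalities defining $\mathcal M_j$ are strict on $\{A\}\times\Lambda$. By Lemma 2.1(a), the fiber $\mathcal M_j(A)$, which contains $\Lambda$, is finite.

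Let $(x,y)\in\Gamma$ be close to $(\bar x,\bar y)\in\Lambda$. The triple $(A',x,y')$ of Lemma 4.2 then lies in $\mathcal M_j$, and $(\bar x,\bar y)$ is the point of $\mathcal M_j(A)$ nearest to $(x,y')$. Lemma 2.1(a) gives $\|(x,y')-(\bar x,\bar y)\|=O(\|A'-A\|)$. Together with Lemma 4.2, this yields a constant $c$ such that

$$\operatorname{dist}((x,y),\Lambda)\le c\|Ax-\nabla f^*(y)\|\le cR(y)\tag{4.2}$$

for $(x,y)\in\Gamma$ near $\Lambda$. By compactness, (4.2) holds on all of $\Gamma$ after increasing $c$.

**Exclusion of jumps.** Let $S$ be the projection of $\Lambda$ onto the $y$-space. Suppose that $(x,y),(x',y')\in\Lambda$ and $q(y)=q(y')$. By Lemma 2.1(b), $yx^T=y'x'^T\ne0$. If $y=y'$, then $x=x'$. Otherwise $y'-y$ is a nonzero multiple of $y$, and by Lemma 4.1 it is not a multiple of a coordinate vector.

Thus both hypotheses of Lemma 3.3 hold. Almost surely, $y^k\to\bar y$ and $R_k\to0$ linearly, with $\bar y$ stationary. There is exactly one $\bar x$ with $(\bar x,\bar y)\in\Lambda$, so (4.2) gives $\|x^k-\bar x\|\le cR_k$ for large $k$. □

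In Example 3.1, Assumption 2 holds and $q(y^0)=-\frac58>-1=q(0)$. The set $\mathcal N$ can therefore be nonempty.

### 4.2 Almost Every Offset

We now drop Assumption 2, fix $A$, and consider

$$(\mathrm P_b)\qquad\max_x\{f(Ax+b)-g(x)\},\qquad b\in\mathbb R^n.$$

This is (1.1) with a translate of $f$. Its dual objective is $q^b=q+\langle b,\cdot\rangle$.

**Theorem 4.2.** *Suppose that Assumption 1(i)–(ii) holds, and let $A$ be arbitrary. For almost every $b$ such that $q^b$ has bounded superlevel sets, the method applied to $(\mathrm P_b)$ has the following property. From every starting point, almost surely $\{y^k\}$ converges linearly to a stationary point, and $\{Ax^k\}$ converges linearly.*

*Proof.* Consider the compact set $\mathcal M'_j=\{(b,y):-b\in\partial q(y),\ \|y\|\le j\}$. On this set, $u=\nabla f^*(y)-b$ is a subgradient of the convex function $g^*(A^T\cdot)$ at $y$. By (2.1), both $u$ and $y$ are Lipschitz functions of $u+y$, and hence so is $b$. Thus $\mathcal M'_j$ is $n$-rectifiable.

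Put $v(b,y)=q^b(y)$. For two points of $\mathcal M'_j$, inequality (3.1) gives

$$v(b',y')-v(b,y)\ge\langle b'-b,y'\rangle-\tfrac L2\|y'-y\|^2.$$

Together with the same inequality for the exchanged points, this proves (2.2) with $\gamma(b,y)=y$.

Take $b$ outside the exceptional sets of Lemma 2.1 for all $j$. Choose $j$ so that $\|y\|\le j$ whenever $q^b(y)\ge q^b(y^0)$, and let $S=\mathcal M'_j(b)$. For such $y$ and $s\in\partial q^b(y)$ we have $(b-s,y)\in\mathcal M'_j$. Lemma 2.1(a) therefore gives $\operatorname{dist}(y,S)\le c\|s\|$. By Lemma 2.1(b), distinct points of the finite set $S$ have distinct values of $q^b$. Lemma 3.3 completes the proof. □

### 4.3 An Explicit Bound for a Random Offset

The rates above are asymptotic, and their constants depend on the instance. Averaging over the offset gives a bound for the whole run. We treat two settings together:

(I) $H=\mathbb R^n$ and $\kappa=1$, with no further condition on $f$;

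(II) $H=\operatorname{range}(A)\ne\{0\}$, $f$ has an $L_f$-Lipschitz gradient, and $\kappa=LL_f\ge1$.

Let $m=\dim H$, and let $b$ be uniform on the ball of radius $\rho$ in $H$ centered at the origin. Ties are assumed to be resolved measurably in $b$. Let $D$ satisfy $\|Ax\|+L\|y\|\le D$ whenever $x\in\operatorname{dom}g$ and $q^b(y)\ge q^b(y^0)$ for some $b$ in this ball. A finite $D$ exists, for example, when $f$ is real-valued.

**Theorem 4.3.** *Suppose that Assumption 1(i)–(ii) holds, $D<\infty$ and $r=\infty$. In either setting, the method applied to $(\mathrm P_b)$ satisfies*

$$\mathbb E\,\#\{k:R_k>\varepsilon\}\le\frac{64\kappa^2}{p}\Big(\frac{36\kappa D}{\rho}\Big)^m\Big\lceil\log_2\frac{2D}{\varepsilon}\Big\rceil\qquad(0<\varepsilon<2D).$$

*Here $R_k$ refers to $q^b$, and the expectation is over $b$ and the indices.*

*Proof.* Let $y^*$ maximize $q^b$, and take $x^*\in\partial g^*(A^Ty^*)$. Then $b=\nabla f^*(y^*)-Ax^*$. Every subgradient of $q^b$ at $y^k$ thus has the form $A(x-x^*)-(\nabla f^*(y^k)-\nabla f^*(y^*))$, so $R_k\le2D$.

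Fix $0<\eta\le2D$, and let $P$ be the orthogonal projector onto $H$. Call $(b,y,u)$ *admissible* if

$$b\in H,\qquad u\in A\partial g^*(A^Ty),\qquad\|u\|+L\|y\|\le D,\qquad\|u+b-\nabla f^*(y)\|\le\eta.$$

Its *label* is $u+LPy$, which lies in the ball of radius $D$ in $H$. Cover this ball by at most $(1+4D/\eta)^m$ cells of diameter at most $\eta$.

Take two admissible triples with labels in one cell. Denote their differences by $\Delta b,\Delta y,\Delta u$, and let $\xi$ be the difference of the two values of $\nabla f^*$. Since $\langle\Delta u,P\Delta y\rangle=\langle\Delta u,\Delta y\rangle\ge0$, implication (2.1) gives $\|\Delta u\|\le\eta$ and $L\|P\Delta y\|\le\eta$. We claim that

$$\|\xi\|\le L\|\Delta y\|\le3\kappa\eta.\tag{4.3}$$

This is immediate in setting (I). In setting (II), $u+b\in H$ implies $\|(I-P)\xi\|\le2\eta$. As $f^*$ is $\frac1{L_f}$-strongly convex,

$$\|\Delta y\|^2/L_f\le\langle\xi,P\Delta y\rangle+\langle(I-P)\xi,\Delta y\rangle\le3\eta\|\Delta y\|,$$

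which proves (4.3). There are two consequences.

First, $\|\Delta b\|\le2\eta+\|\Delta u\|+\|\xi\|\le6\kappa\eta$. Hence a given cell contains the label of an admissible triple with the sampled $b$ with probability at most $(6\kappa\eta/\rho)^m$.

Second, if the two triples share the same $b$, then by (3.1) their values of $q^b$ differ by at most

$$\eta\|\Delta y\|+\tfrac L2\|\Delta y\|^2\le\frac{15\kappa^2\eta^2}{2L}.$$

Every iterate with $R_k\le\eta$ yields an admissible triple. For fixed $b$, the values of these iterates are therefore covered by one interval of the above length per occupied cell. Apply Lemma 3.1(b) to each interval and average over $b$:

$$\mathbb E\,\#\{k:\eta/2<R_k\le\eta\}\le\frac{4(1+15\kappa^2)}p\Big(1+\frac{4D}\eta\Big)^m\Big(\frac{6\kappa\eta}\rho\Big)^m\le\frac{64\kappa^2}p\Big(\frac{36\kappa D}\rho\Big)^m.$$

Summing over $\eta=2D\,2^{-j}$ for $0\le j<\lceil\log_2(2D/\varepsilon)\rceil$ proves the theorem. □

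In setting (II) with uniform sampling, $1/p=n$ and $m\le d$. For fixed $d$, $\kappa$ and $D/\rho$, the bound is thus $O(\log(1/\varepsilon))$ passes over the data, whatever the convex function $g$.

## 5 Convergence for Semialgebraic Data

We turn to results with no exceptional set. Long jumps will be excluded by the following condition.

**Assumption 3 (redundant rows).** *The set $[n]$ is partitioned into blocks, and $f$ is a sum of functions of the individual blocks. Deleting the rows of any one block does not change the rank of $A$.*

**Theorem 5.1.** *Suppose that Assumption 1 holds and that $f$ and $g$ are semialgebraic. Then there are a finite set $V$, $c>0$ and $\theta\in[\frac12,1)$ such that $\operatorname{dist}(q(y),V)^\theta\le cR(y)$ on $Y$. For any such $\theta$, the following hold.*

*(a) $\mathbb E\sum_kR_k<\infty$, and as $\varepsilon\to0$,*

$$\mathbb E\,\#\{k:R_k>\varepsilon\}=\begin{cases}O(\log(1/\varepsilon)),&\theta=\frac12,\\ O(\varepsilon^{-(2-1/\theta)}),&\theta>\frac12.\end{cases}$$

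*(b) If Assumption 3 also holds, then $\mathbb E\sum_k\|Ax^{k+1}-Ax^k\|<\infty$. In particular, $\{Ax^k\}$ converges almost surely. If in addition $A$ has rank $d$, then $\{x^k\}$ converges almost surely to a dual-stationary point.*

*Proof.* Conjugates of semialgebraic functions are semialgebraic, so Lemma 2.2 applies to $q$ and gives $V$, $c$ and $\theta$.

(a) Let $\eta_0>0$ bound $R$ on $Y$, and let $0<\eta\le\eta_0$. If $R_k\le\eta$, then $q_k$ lies in one of $|V|$ fixed intervals of length $2(c\eta)^{1/\theta}$. Since $1/\theta\le2$, Lemma 3.1(b) gives

$$\mathbb E\,\#\{k:\eta/2<R_k\le\eta\}\le C\eta^{1/\theta-2}$$

with $C$ independent of $\eta$. Summing over those $\eta_j=\eta_02^{-j}$ that exceed $\varepsilon$ proves the count. Moreover, $\mathbb E\sum_kR_k\le C\sum_j\eta_j^{1/\theta-1}$, which is finite because $\theta<1$.

(b) For a block $I$, let $A_{-I}$ be $A$ without the rows in $I$. By Assumption 3, $\ker A_{-I}=\ker A$. Hence there is $C'$ such that $\|Ax\|\le C'\|A_{-I}x\|$ for all $x$ and all blocks $I$.

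Let $I$ be the block containing $i_k$. Since $f^*$ is block separable, $\nabla f^*(y^k)$ and $\nabla f^*(y^{k+1})$ agree outside $I$. Also $\|Ax^l-\nabla f^*(y^l)\|\le R_l$ for every $l$. Therefore

$$\|Ax^{k+1}-Ax^k\|\le C'\|A_{-I}(x^{k+1}-x^k)\|\le C'(R_k+R_{k+1}).\tag{5.1}$$

Now apply (a) and Remark 3.2. □

**Remark 5.1 (sharpness).** For $f=\frac12\|\cdot\|^2$, Assumption 3 with singleton blocks fails exactly when $A\hat x=e_i$ for some $\hat x$ and $i$. In that case let $g$ be the indicator of the segment $[-\hat x,\hat x]$. Then $q(y)=|y_i|-\frac12\|y\|^2$, and with $r=\infty$ the method may alternate between $y_i=1$ and $y_i=-1$ forever. The rank condition is thus necessary for a guarantee covering all semialgebraic $g$. Example 3.1 shows that a tie-breaking rule cannot replace it.

**Remark 5.2 (enforcing the assumption).** Every instance can be rewritten to satisfy Assumption 3. Stack two copies of $A$, and replace $f$ by $(u,u')\mapsto\frac12(f(u)+f(u'))$. The primal objective is unchanged. By the convexity of $g^*$, the new dual objective at $(y,y')$ is at most $\frac12(q(2y)+q(2y'))$, so Assumption 1 is preserved.

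## 6 Dual RCD for the Three PCA Models

As in [3, Section 4], the rows $a_i^T$ of $A$ are nonzero and sum to zero. The three models below satisfy Assumption 1 by [3, Section 5.2], and they are semialgebraic. Each has a separable $f$, and each row is minus the sum of the others. Hence Assumption 3 holds.

### 6.1 PCA and Sparse PCA

Let $\nu\in[d]$ and $f=\frac12\|\cdot\|^2$. Let $g$ be the indicator of the convex hull of the unit vectors with at most $\nu$ nonzero entries. PCA is the case $\nu=d$.

For $J\subseteq[d]$ with $|J|=\nu$, let $A_J$ be the corresponding column submatrix. Let $\gamma$ be the smallest gap between two distinct eigenvalues of one matrix $A_J^TA_J$, minimized over $J$. Set $\gamma=\infty$ if there are no such gaps. Repeated eigenvalues are allowed, so $\gamma>0$ for every $A$.

**Theorem 6.1.** *Let $r=\infty$. For every such $A$ and every $y^0$, we have $\mathbb E\,\#\{k:R_k>\varepsilon\}=O(\log(1/\varepsilon))$. Almost surely, $\{y^k\}$ converges to a stationary point $\bar y$, and*

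$$\limsup_k\|y^k-\bar y\|^{1/k}\le\exp\Big(-\frac{p}{2+4\|A\|_2^2/\gamma}\Big).$$

*If $\nu=d$, or if no two columns of $A$ are equal up to sign, then $\{x^k\}$ converges at the same rate to a dual-stationary point.*

*Proof.* Call $J$ a *top set* of $z$ if it indexes $\nu$ entries of largest modulus. Let $z_J$ be $z$ with the other entries set to zero.

Given $y$, take a top set $J$ of $z=A^Ty$ and a unit vector $x$ supported on $J$ with $z_J=\|z_J\|x$. Then $x\in\partial g^*(z)$ and $s=Ax-y\in\partial q(y)$. With $\lambda=\|Ax\|^2$,

$$q(y)=\tfrac12\lambda-\tfrac12\|s\|^2.$$

Put $B=A_J^TA_J$ and view $x$ as a vector in $\mathbb R^J$. Then $Bx-\|z_J\|x=A_J^Ts$. Since $\lambda=x^TBx$ minimizes $t\mapsto\|Bx-tx\|$, we get $\|Bx-\lambda x\|\le\|A\|_2\|s\|$.

We now use the classical Kato–Temple argument. If $\lambda$ is not an eigenvalue of $B$, it lies between two consecutive eigenvalues $\lambda'<\lambda''$. The matrix $(B-\lambda'I)(B-\lambda''I)$ is positive semidefinite, so

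$$(\lambda-\lambda')(\lambda''-\lambda)\le\|Bx-\lambda x\|^2.$$

One factor on the left is at least $\gamma/2$. Thus $\lambda$ is within $2\|A\|_2^2\|s\|^2/\gamma$ of an eigenvalue of $B$. If $V$ consists of the eigenvalues of all the matrices $\frac12A_J^TA_J$, then

$$\operatorname{dist}(q(y),V)\le\big(\tfrac12+\|A\|_2^2/\gamma\big)R(y)^2.$$

Theorem 5.1(a) gives the count, and Lemma 3.2 with $L=1$ gives the stated rate for $R_k$. The rate passes to $\{Ax^k\}$ by (5.1), and then to $\{y^k\}$ because $\|Ax^k-y^k\|\le R_k$. The limit is stationary by Lemma 3.1(a).

It remains to treat $\{x^k\}$. The vector $\bar z=A^T\bar y$ is nonzero, because $A\partial g^*(0)=A(\operatorname{dom}g)$ is not a singleton. For $z\ne0$, the set $\partial g^*(z)$ is the convex hull of the vectors $z_J/\|z_J\|$ over the top sets $J$ of $z$.

Suppose that two top sets of $\bar z$ give different vectors. Then $\nu<d$, and two top sets differ by exchanging indices $j,l$ with $|\bar z_j|=|\bar z_l|>0$. Stationarity forces $\bar z_jAe_j=\bar z_lAe_l$, contrary to the hypothesis on the columns. So all top sets of $\bar z$ give one vector $\bar x$.

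For $z$ near $\bar z$, every top set of $z$ is a top set of $\bar z$. The corresponding maps $z\mapsto z_J/\|z_J\|$ are Lipschitz near $\bar z$. Hence $\|x^k-\bar x\|=O(\|y^k-\bar y\|)$. □

### 6.2 Square-Root PCA

Here $g$ is the indicator of the unit ball. For a parameter $\mu>0$,

$$f(u)=-\sum_{i=1}^n\sqrt{\|a_i\|^2+\mu^2-u_i^2},$$

with $f(u)=\infty$ if some radicand is negative.

**Corollary 6.1.** *For every instance of square-root PCA and every $y^0$, the sequence $(x^k,y^k)$ converges almost surely, and the limit of $\{x^k\}$ is dual-stationary.*

*Proof.* By Theorem 5.1(b), almost surely $Ax^k$ converges to some $\bar u$, and $|\bar u_i|\le\|a_i\|$. Since $R_k\to0$, every accumulation point $\bar y$ of $\{y^k\}$ satisfies $\nabla f^*(\bar y)=\bar u$, that is, $\bar y\in\partial f(\bar u)$. The function $f$ is differentiable at $\bar u$, so the bounded sequence $\{y^k\}$ converges. Its limit $\bar y$ is stationary, and hence $A^T\bar y\ne0$ as in the preceding proof. Therefore $x^k\to A^T\bar y/\|A^T\bar y\|$. □
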